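\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\sth}{\theta^{\star}}
\newcommand{\lp}[1]{\langle #1\rangle}

\title{\textbf{The Least Conservative Regressor-Driven Law for\\ Adaptive Control Barrier Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Control Barrier Functions (aCBFs) keep a system with unknown parameters safe by integrating one signal, the barrier regressor. Taylor and Ames showed that this update law can fail once the usual class $\mathcal K$ term is added to the barrier condition. The standard remedy keeps the law and tightens the condition. This paper asks whether there is a best law. We take a parameter-independent barrier, a compact convex parameter set and a linear class $\mathcal K$ function, and compare all safety filters, with arbitrary memory, that are driven only by the regressor and are safe for every plant. For each bound on the adaptation gain, one explicit filter is the least conservative at every time, for every regressor signal and every true parameter, up to an exponentially decaying initial term. Its estimate is a weighted Chebyshev center of the parameter set, and its margin vanishes at the extreme points of that set. For a ball of parameters, we also show that the standard remedy is on average more conservative than a non-adaptive robust filter, at every scalar gain, when the regressor turns more slowly than twice the class $\mathcal K$ rate. The factor two is sharp. The results are evaluated in closed form for adaptive cruise control.
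\end{abstract}

\section{Introduction}

A safety filter that does not know the parameters of its plant must hold the state some distance away from the boundary of the safe set. That distance costs performance, and reducing it is the main reason to prefer an adaptive filter to a robust one. It is therefore natural to ask how small adaptation can make it.

Control Barrier Functions (CBFs) \cite{ames} enforce safety through a constraint on the input, and robust CBFs \cite{jankovic} impose that constraint for the worst uncertainty at each instant. Taylor and Ames \cite{TA} introduced adaptive CBFs (aCBFs), in which a parameter estimate integrates the \emph{regressor}, the coefficient of the unknown parameter in the derivative of the barrier. Their condition omits the class $\mathcal K$ term that lets the state approach the boundary, and they showed that adding it can produce an unsafe Li\'enard limit cycle. Robust adaptive CBFs (RaCBFs) \cite{LSH} recover the term by subtracting a constant margin from the barrier. Later designs add a leak to estimates of parameter norms \cite{WX}, or smooth the estimate with a high order tuner \cite{MC}, and both retain a constant margin. Another line of work feeds back prediction errors or the value of the barrier \cite{black,GH,kamaldar}, and can remove conservatism when the data are exciting.

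In this paper we keep the information structure of \cite{TA}, in which the estimator sees only the regressor. This structure needs no excitation, and it responds to unmodeled disturbances with the same bound as a filter that knows the parameter (Remark~\ref{rem:dist}). The counterexample in \cite{TA} changes the barrier condition while holding the update law fixed. We ask the complementary question: \emph{with the class $\mathcal K$ term in place, which update law is the least conservative?}

The difficulty is that such a law need not exist. One expects a law that does well on one regressor signal, or for one true parameter, to do worse on another. A proof of optimality must also cover laws with arbitrary memory, for which no Lyapunov-like certificate is given.

The main contribution is that a best law does exist when the barrier is independent of the parameter, the parameter set is compact and convex, and the class $\mathcal K$ function is linear. We compare the regressor-driven filters that are safe for every plant and obey a given gain bound. One explicit filter has the smallest clearance from the boundary simultaneously for all signals, parameters and times, up to a decaying initial term (Theorem~\ref{thm:main}). The key step is a converse: every filter in this class keeps the composite barrier of \cite{TA} nonnegative, whether or not it was designed to. For a ball of parameters we also find the sharp turning rate of the regressor below which RaCBFs are on average more conservative than not adapting (Theorem~\ref{thm:turn}). Designs that use more information than the regressor are outside the comparison.

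Several ingredients are known. Filtered regressors \cite{kreis} and leakage \cite{IK} are classical, and a leak equal to the class $\mathcal K$ rate appears in \cite{WX}. Our safety proof is the potential argument for continuous-time ``follow the regularized leader'' \cite{KM}, applied to a discounted regret \cite{CBL}. The duality between maximal variance and enclosing balls is studied in \cite{LM}, and optimal smoothing of support functions in \cite{SG}. To our knowledge, the resulting filter, the matching lower bound and the turning threshold are new.

Section II reviews adaptive and robust barrier conditions. Section III defines the class of filters and the measure of conservatism. Section IV constructs the optimal filter and proves the main result. Section V analyzes the need for a margin and the cost of the gradient law. Section VI treats adaptive cruise control.

\section{Adaptive Control Barrier Functions}

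Consider the system
\begin{equation}\label{eq:plant}
\dot x=f(x)+F(x)\sth+g(x)u,
\end{equation}
with state $x\in\R^n$, input $u\in\mathcal U$, and $f,F,g$ locally Lipschitz. The constant $\sth$ is unknown and lies in a known nonempty compact convex set $\Theta\subset\R^p$. Inputs are measurable and locally bounded, and differential relations hold almost everywhere on the interval of existence.

The safe set is $S=\{x: h(x)\ge0\}$, where $h$ has a locally Lipschitz gradient. As in both examples of \cite{TA}, $h$ does not depend on the parameter. The \emph{regressor} is
\[
\phi(x)=\Big(\frac{\partial h}{\partial x}(x)F(x)\Big)^{\top},
\]
so that $\dot h=L_fh+\phi^\top\sth+L_gh\,u$.

For a symmetric positive definite gain $\Gamma$, we use the dual norms
\[
\|\theta\|^2=\theta^\top\Gamma^{-1}\theta,\qquad \|\phi\|_*^2=\phi^\top\Gamma\phi .
\]
The Euclidean norm is $|\cdot|$, and $\sigma(q)=\max_{\theta\in\Theta}q^\top\theta$ is the support function of $\Theta$. The error of an estimate $\hth$ is $\tth=\sth-\hth$.

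All filters in this paper constrain the input by
\begin{equation}\label{eq:constraint}
L_fh+\phi^\top\hth+L_gh\,u\ \ge\ -\alpha(h-m),
\end{equation}
where $m$ is a \emph{margin} and $\alpha$ is an extended class $\mathcal K$ function, that is, continuous and strictly increasing with $\alpha(0)=0$. The left side minus the right side is the \emph{slack} $s\ge0$.

The aCBF of \cite{TA} replaces the right side of \eqref{eq:constraint} by zero and uses $\dot{\hth}=-\Gamma\phi$. The \emph{composite barrier}
\begin{equation}\label{eq:composite}
H=h-\tfrac12\|\tth\|^2
\end{equation}
is then nondecreasing. If $|\tth(0)|\le c$, safety follows from the gain condition
\begin{equation}\label{eq:gain}
\lambda_{\min}(\Gamma)\ge \frac{c^2}{2h(x(0))}.
\end{equation}

The RaCBF filter \cite{LSH}, with projection onto $\Theta$, uses \eqref{eq:constraint} with
\begin{equation}\label{eq:ra}
\dot{\hth}=-\Gamma(\phi+\xi),\qquad m=\overline m=\tfrac12\max_{\theta,\theta'\in\Theta}\|\theta-\theta'\|^2 .
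\end{equation}
Here $\dot{\hth}$ is the $\|\cdot\|$-projection of $-\Gamma\phi$ onto the tangent cone of $\Theta$ at $\hth$. Thus $\|\dot{\hth}\|\le\|\phi\|_*$ and $\xi^\top(\theta-\hth)\le0$ for all $\theta\in\Theta$, which gives
\begin{equation}\label{eq:passive}
\tfrac{d}{dt}\tfrac12\|\tth\|^2\le\phi^\top\tth .
\end{equation}
Hence $\dot H\ge-\alpha(h-\overline m)\ge-\alpha(H)$, and $H(0)\ge0$ implies safety.

Finally, the \emph{robust filter} does not adapt. It requires
\begin{equation}\label{eq:robust}
L_fh-\sigma(-\phi)+L_gh\,u\ge-\alpha(h).
\end{equation}

\section{Regressor-Driven Safety Filters}

To ask for a best update law we need a class of competitors and a way to compare them. From now on $\alpha(r)=kr$ with $k>0$, except in Definition~\ref{def:leader} and Theorem~\ref{thm:safe}.

\begin{definition}[\it Regressor-Driven Filter]
A \emph{regressor-driven filter} assigns to each locally Lipschitz signal $\phi:[0,\infty)\to\R^p$ measurable, locally bounded signals $\hth(t)\in\R^p$ and $m(t)\in\R$. The assignment is causal: signals that agree on $[0,T]$ have responses that agree on $[0,T]$. A trajectory of \eqref{eq:plant} is \emph{admitted} if it satisfies \eqref{eq:constraint}, where $(\hth,m)$ is the response to $t\mapsto\phi(x(t))$.
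\end{definition}

\begin{definition}[\it Safe from a Level]
The filter is \emph{safe from level} $\ell$ if, for every plant \eqref{eq:plant}, barrier $h$ and $\sth\in\Theta$, every admitted trajectory with $h(x(0))\ge\ell$ stays in $S$.
\end{definition}

\begin{definition}[\it Gain]
The filter has \emph{gain at most} $\Gamma$ if there is a nondecreasing $K:\R_+\to\R_+$ such that, for every signal $\phi$, the estimate is locally absolutely continuous and
\[
\|\dot{\hth}(t)\|\le\|\phi(t)\|_*+K_\phi(t),\qquad m(t)\le K_\phi(t),
\]
where $K_\phi(t)=K\big(t+\int_0^t\|\phi\|_*\big)$.
\end{definition}

\begin{remark}
The gain bound limits the immediate response to a large regressor. The function $K$ leaves room for leaks, internal states and varying margins. The RaCBF filter has gain at most $\Gamma$. The robust filter is regressor-driven, with $\hth=0$ and $km=\sigma(-\phi)$, and so is the filter of \cite{MC} with a fixed error bound. Their margins grow with $|\phi(t)|$, so they fall under the part of Theorem~\ref{thm:main} that assumes no gain bound.
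\end{remark}

For a signal $w$, write
\[
\lp{w}(t)=\int_0^te^{-k(t-t')}w(t')\,dt'.
\]
Along an admitted trajectory $\dot h=-kh+\phi^\top\tth+km+s$. Therefore
\begin{equation}\label{eq:envelope}
h(x(t))=e^{-kt}h(x(0))+C(t)+\lp{s}(t),
\end{equation}
where $C$ is the following quantity.

\begin{definition}[\it Clearance]
The \emph{clearance} of a filter, for a signal $\phi$ and a parameter $\sth$, is $C=\lp{\phi^\top\tth+km}$.
\end{definition}

A filter that knows $\sth$ lets $h$ fall to $e^{-kt}h(x(0))$. By \eqref{eq:envelope}, the clearance is the additional height at which $h$ is held when the constraint is active throughout. We compare filters by their clearances on the same regressor signal. Theorem~\ref{thm:main} also gives bounds along each filter's own closed-loop trajectories.

Every signal $\phi$ occurs in some plant. Take
\[
\dot z=\phi(\tau)^\top\sth+u,\qquad \dot\tau=1,\qquad h=z,
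\]
with $(z,\tau)(0)=(\ell,0)$ and $u=-\phi^\top\hth-k(z-m)$. This trajectory is admitted and has $s=0$. Together with \eqref{eq:envelope}, this shows that a filter is safe from level $\ell$ if and only if
\begin{equation}\label{eq:iff}
\ell e^{-kt}+C(t)\ge0\quad\text{for all }\phi,\ \sth\in\Theta,\ t\ge0 .
\end{equation}

\section{The Least Conservative Filter}

The filter is built from the geometry of $\Theta$. For a probability measure $\nu$ on $\Theta$, let $\bar\nu\in\Theta$ be its mean. For $a\in\Theta$, define
\begin{equation}\label{eq:mu}
\mu(a)=\max_{\nu:\ \bar\nu=a}\ \tfrac12\int\|\theta-a\|^2\,d\nu(\theta).
\end{equation}
This is half the largest variance compatible with the mean $a$. The maximum exists by weak compactness, and it is zero exactly at the extreme points of $\Theta$. For $q\in\R^p$, define
\begin{align}
\Psi(q)&=\max_{a\in\Theta}\big[q^\top a+\mu(a)\big],\qquad \ell_\Gamma=\Psi(0),\label{eq:Psi}\\
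J(q,a)&=\max_{\theta\in\Theta}\big[q^\top\theta+\tfrac12\|\theta-a\|^2\big],\quad a\in\R^p.\nonumber
\end{align}

\begin{lemma}\label{lem:geom}
The maximum in \eqref{eq:Psi} is attained at a unique point $\vartheta(q)$. Moreover:
\begin{enumerate}
\item[(i)] $J(q,a)\ge\Psi(q)+\frac12\|a-\vartheta(q)\|^2$ for all $a\in\R^p$, with equality at $a=\vartheta(q)$;
\item[(ii)] $\|\vartheta(q)-\vartheta(q')\|\le\|q-q'\|_*$ and $\nabla\Psi=\vartheta$;
\item[(iii)] $0\le\mu\le\ell_\Gamma$ and $\sigma\le\Psi\le\sigma+\ell_\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L(\nu)=q^\top\bar\nu+\frac12\int\|\theta-\bar\nu\|^2d\nu$. For every $\nu$ and $a$,
\begin{equation}\label{eq:biasvar}
\int\big[q^\top\theta+\tfrac12\|\theta-a\|^2\big]d\nu=L(\nu)+\tfrac12\|\bar\nu-a\|^2 .
\end{equation}
The functional $L$ is weakly continuous, so it has a maximizer $\pi$. Then $L(\pi)=\Psi(q)$, and $b=\bar\pi$ attains the maximum in \eqref{eq:Psi}. Taking $\nu=\pi$ in \eqref{eq:biasvar} gives $J(q,a)\ge\Psi(q)+\frac12\|a-b\|^2$.

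Next take $a=b$ and $\nu=(1-\epsilon)\pi+\epsilon\delta_\theta$ with $\theta\in\Theta$. Since $L(\nu)\le\Psi(q)$, we obtain
\[
\epsilon\big[q^\top\theta+\tfrac12\|\theta-b\|^2-\Psi(q)\big]\le\tfrac{\epsilon^2}{2}\|\theta-b\|^2 .
\]
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ shows that $J(q,b)=\Psi(q)$.

Now take $a=b$ and let $\nu$ attain $\mu(a')$ for some $a'\in\Theta$. The left side of \eqref{eq:biasvar} is at most $J(q,b)$, so
\begin{equation}\label{eq:growth}
q^\top a'+\mu(a')+\tfrac12\|a'-b\|^2\le\Psi(q).
\end{equation}
Thus $b=\vartheta(q)$ is the only maximizer, and (i) holds.

Let $b'=\vartheta(q')$. Adding \eqref{eq:growth} with $a'=b'$ to the same inequality with the roles of $q$ and $q'$ exchanged gives $\|b-b'\|^2\le(q-q')^\top(b-b')$. This implies the Lipschitz bound. By \eqref{eq:Psi},
\[
(q'-q)^\top b\le\Psi(q')-\Psi(q)\le(q'-q)^\top b',
\]
so $\nabla\Psi=\vartheta$. Part (iii) is immediate from \eqref{eq:mu} and \eqref{eq:Psi}.
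\end{proof}

By (i), $\vartheta(q)$ minimizes $J(q,\cdot)$. It is therefore a Chebyshev center of $\Theta$ with additive weights $q^\top\theta$, and $\ell_\Gamma$ is half the squared Chebyshev radius.

\begin{definition}[\it Leader Filter]\label{def:leader}
Let $\alpha(r)=r\kappa(r)$ with $\kappa$ locally Lipschitz. The \emph{leader filter} imposes \eqref{eq:constraint} with
\begin{equation}\label{eq:leader}
\begin{gathered}
\dot q=-\kappa(h-m)\,q-\phi,\qquad q(0)=0,\\
\hth=\vartheta(q),\qquad m=\mu(\hth).
\end{gathered}
\end{equation}
\end{definition}

Both $\hth$ and $m=\Psi(q)-q^\top\vartheta(q)$ are locally Lipschitz in $q$. For linear $\alpha$ we have $\kappa\equiv k$ and $q=-\lp{\phi}$. The filter is then regressor-driven, and by Lemma~\ref{lem:geom} it has gain at most $\Gamma$, with $K(r)=kr+\ell_\Gamma$.

\begin{remark}\label{rem:explicit}
Suppose the extreme points of $\Theta$ lie on a sphere $\|\theta-\theta^0\|=R$. This covers balls with scalar gain, boxes with diagonal gain, and all simplices. If $\bar\nu=a$, then
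\[
\int\|\theta-a\|^2d\nu=\int\|\theta-\theta^0\|^2d\nu-\|a-\theta^0\|^2,
\]
which is largest when $\nu$ is carried by extreme points. With $\eta=\theta^0+\Gamma q$ and linear $\alpha$, the filter becomes
\begin{equation}\label{eq:explicit}
\begin{gathered}
\dot\eta=-\Gamma\phi-k(\eta-\theta^0),\qquad \hth=\mathrm{proj}_\Theta(\eta),\\
m=\tfrac12\big(R^2-\|\hth-\theta^0\|^2\big),
\end{gathered}
\end{equation}
where the projection is in the norm $\|\cdot\|$. This is the law of \cite{TA} with a leak at rate $k$. Unlike in \eqref{eq:ra}, the projection acts on the output, and the integrator is free to leave $\Theta$.
\end{remark}

\begin{theorem}\label{thm:safe}
Let $\alpha$ be as in Definition~\ref{def:leader}, and let
\[
B=h(x)+q^\top\sth-\Psi(q).
\]
Along \eqref{eq:plant} and \eqref{eq:leader}, the constraint \eqref{eq:constraint} is equivalent to $\dot B\ge-\kappa(h-m)\,B$. If it holds and $h(x(0))\ge\ell_\Gamma$, then $h(x(t))\ge\frac12\|\tth(t)\|^2\ge0$ on the interval of existence.
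\end{theorem}

\begin{proof}
Write $\kappa$ for $\kappa(h-m)$. Since $\Psi(q)=q^\top\hth+m$, we have $B=h-m+q^\top\tth$. Since $\nabla\Psi(q)=\hth$,
\begin{align*}
\dot B&=L_fh+\phi^\top\sth+L_gh\,u+\dot q^\top\tth\\
&=L_fh+\phi^\top\hth+L_gh\,u-\kappa\,q^\top\tth\ =\ s-\kappa B .
\end{align*}
This proves the equivalence. As $B(0)=h(x(0))-\ell_\Gamma\ge0$, it follows that $B\ge0$. The equality in Lemma~\ref{lem:geom}(i) gives $\Psi(q)\ge q^\top\sth+\frac12\|\tth\|^2$, and hence $h\ge B+\frac12\|\tth\|^2$.
\end{proof}

We now turn to the lower bound. A filter of bounded gain cannot correct its estimate instantly. If the regressor suddenly points against the current error, $h$ drops by about $\frac12\|\tth\|^2$ before the error can be removed. The filter must hold that amount in reserve at all times.

\begin{lemma}\label{lem:converse}
If a regressor-driven filter of gain at most $\Gamma$ is safe from level $\ell$, then for all $\phi$, $\sth\in\Theta$ and $T\ge0$,
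\[
\ell e^{-kT}+C(T)\ge\tfrac12\|\tth(T)\|^2 .
\]
In particular, the composite barrier \eqref{eq:composite} is nonnegative along every admitted trajectory with $h(x(0))\ge\ell$.
\end{lemma}

\begin{proof}
Let $z(t)=\ell e^{-kt}+C(t)$ and $d=\|\tth(T)\|$. By \eqref{eq:iff} we may assume $d>0$. Put $w=\Gamma^{-1}\tth(T)/d$, so that $\|w\|_*=1$ and $w^\top\tth(T)=d$. Choose $A\ge\max\{d,\|\phi(T)\|_*\}$ and set
\[
K_0=K\Big(T+1+d+\int_0^T\|\phi\|_*\Big),\qquad t_1=\frac{d}{A+K_0}.
\]
For $0<\delta<t_1$, redefine $\phi$ after time $T$. Let it move linearly from $\phi(T)$ to $-Aw$ on $[T,T+\delta]$ and remain at $-Aw$ afterwards. By causality, $z(T)$ and $\hth(T)$ are unchanged.

On $[T,T+t_1]$ we have $\|\phi\|_*\le A$. Also $t_1\le1$ and $At_1\le d$, so $K_\phi\le K_0$ there. The gain bound then gives $m\le K_0$ and
\[
\|\hth(T+t)-\hth(T)\|\le(A+K_0)t\le d,\qquad 0\le t\le t_1 .
\]
Hence, at time $T+t$, we have $\phi^\top\tth\le2Ad$ for $t\le\delta$, and
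\[
\phi^\top\tth\le-A\big(d-(A+K_0)t\big)\le0\quad\text{for }\delta\le t\le t_1 .
\]
By \eqref{eq:iff} applied to the new signal,
\begin{align*}
0&\le e^{kt_1}z(T+t_1)\\
&=z(T)+\int_0^{t_1}e^{kt}\big(\phi^\top\tth+km\big)(T+t)\,dt .
\end{align*}
Insert the bounds above, use $e^{kt}\ge1$ on the nonpositive term, and let $\delta\downarrow0$. This yields
\begin{equation}\label{eq:finiteA}
z(T)\ge\frac{A}{A+K_0}\,\frac{d^2}{2}-K_0\big(e^{kt_1}-1\big).
\end{equation}
The constant $K_0$ does not depend on $A$, so letting $A\to\infty$ gives $z(T)\ge d^2/2$. The last claim follows from \eqref{eq:envelope}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\alpha(r)=kr$ and $q=-\lp{\phi}$. The leader filter has gain at most $\Gamma$, is safe from level $\ell_\Gamma$, and has clearance
\[
C_\Gamma=\Psi(q)-q^\top\sth-\ell_\Gamma e^{-kt}.
\]
Consider any regressor-driven filter that is safe from level $\ell$, with estimate $\hth$ and clearance $C$. The following hold for every signal $\phi$, every $\sth\in\Theta$ and every $t\ge0$.
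\begin{enumerate}
\item[(a)] $C\ge\sigma(q)-q^\top\sth-\ell e^{-kt}$.
\item[(b)] If the filter has gain at most $\Gamma$, then $\ell\ge\ell_\Gamma$ and
\begin{equation}\label{eq:main}
C\ \ge\ C_\Gamma+\tfrac12\|\hth-\vartheta(q)\|^2-(\ell-\ell_\Gamma)e^{-kt}.
\end{equation}
\item[(c)] On any plant, each admitted trajectory with $h(x(0))\ge\ell$ satisfies $h\ge\sigma(q)-q^\top\sth$. If the gain is at most $\Gamma$, it satisfies $h\ge\Psi(q)-q^\top\sth$.
\end{enumerate}
In particular, among filters of gain at most $\Gamma$ that are safe from level $\ell_\Gamma$, the leader filter has the smallest clearance pointwise. Any such filter that matches this clearance on an interval has the same estimate and margin almost everywhere on it.
\end{theorem}

The idea is that a regressor-driven filter produces the same output for every value of $\sth$. One output must therefore satisfy Lemma~\ref{lem:converse} for all parameters at once.

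\begin{proof}
For any filter, write
\[
C=W-q^\top\sth,\qquad W=\lp{km-\phi^\top\hth}.
\]
For a given signal $\phi$, neither $W$ nor $\hth$ depends on $\sth$.

For the leader filter, the gain bound was noted above and safety is Theorem~\ref{thm:safe}. Moreover,
\[
\tfrac{d}{dt}\Psi(q)=\hth^\top(-kq-\phi)=-k\Psi(q)+km-\phi^\top\hth .
\]
Thus $W=\Psi(q)-\ell_\Gamma e^{-kt}$, which gives $C_\Gamma$.

For a filter that is safe from level $\ell$, \eqref{eq:iff} states that $\ell e^{-kt}+W\ge q^\top\theta$ for all $\theta\in\Theta$. Maximizing over $\theta$ gives (a). If the gain is at most $\Gamma$, Lemma~\ref{lem:converse} adds $\frac12\|\theta-\hth\|^2$ to the right side. Maximizing and applying Lemma~\ref{lem:geom}(i), we obtain
\[
\ell e^{-kt}+W\ge J(q,\hth)\ge\Psi(q)+\tfrac12\|\hth-\vartheta(q)\|^2 .
\]
This is \eqref{eq:main}, and at $t=0$ it gives $\ell\ge\ell_\Gamma$. Part (c) follows from (a), (b) and \eqref{eq:envelope}.

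Finally, suppose $\ell=\ell_\Gamma$ and $C=C_\Gamma$ on an interval. Then \eqref{eq:main} forces $\hth=\vartheta(q)$ there. Since $\dot C+kC=\phi^\top\tth+km$, the margins also agree almost everywhere.
\end{proof}

Part (c) gives the result its closed-loop meaning. Every safe filter of gain at most $\Gamma$ keeps $B\ge0$, and by Theorem~\ref{thm:safe} the leader filter imposes exactly the ordinary CBF condition $\dot B\ge-kB$.

\begin{remark}
The RaCBF filter started at $\hth(0)=\vartheta(0)$ is safe from level $\ell_\Gamma$. Its clearance is therefore never below that of the leader filter with the same gain. For centrally symmetric $\Theta$, its margin is $\overline m=4\ell_\Gamma$, whereas the leader margin lies in $[0,\ell_\Gamma]$. For a ball of radius $c$ and $\Gamma=\gamma I$, we have $\ell_\Gamma=c^2/(2\gamma)$. The gain condition \eqref{eq:gain} is thus necessary for every law in the class, and sufficient for the leader filter.
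\end{remark}

\begin{remark}
The lower bound uses safety for every plant, and hence for regressors of any size. If safety is required only when $\|\phi\|_*\le A$, then \eqref{eq:finiteA} still holds for $A\ge d$. For a filter with constant $K$ and estimates in $\Theta$, the bound \eqref{eq:main} is then weakened by $O(1/A)$.
\end{remark}

\begin{remark}\label{rem:dist}
Add an unmodeled disturbance $\zeta(t)$ to the right side of \eqref{eq:plant}. Then \eqref{eq:envelope} acquires the term $\lp{\frac{\partial h}{\partial x}\zeta}$, so every safe regressor-driven filter guarantees $h\ge\lp{\frac{\partial h}{\partial x}\zeta}$, as the known-parameter filter does. Conversely, suppose some causal controller for a fixed plant, using any measured data, guarantees this inequality for all $\zeta$ and all parameters in $\Theta$. Its undisturbed trajectory for $\sth$ is also a trajectory for $\theta$ with $\zeta=F(x)(\sth-\theta)$. Hence $h\ge\sigma(q)-q^\top\sth$ along it. A data-driven design can pass below the first bound in (c) only by giving up this pathwise guarantee.
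\end{remark}

Given a desired input $u_d$, the leader filter is implemented by the program
\begin{align*}
\min_{u\in\mathcal U}\ &\tfrac12|u-u_d|^2\\
\text{s.t. }\ &L_fh+\phi^\top\vartheta(q)+L_gh\,u\ge-\alpha\big(h-\mu(\vartheta(q))\big).
\end{align*}
Since $\mu\le\overline m$, it is feasible wherever the RaCBF constraint is feasible for all estimates in $\Theta$. It can also be combined with set membership identification, as in \cite{LSH}. If $\Theta$ is replaced at isolated times by smaller compact convex sets containing $\sth$, then $\Psi$ can only decrease. So $B$ can only jump upward, and safety is preserved.

\section{Analysis of the Margin and the Gradient Law}

We first return to the counterexample of \cite{TA}, in which $\dot x=\sth+u$, $h=1-x^2$ and $\dot{\hth}=2\gamma x$. For $\Theta=[-c,c]$, the filter \eqref{eq:explicit} is
\[
\dot\eta=2\gamma x-k\eta,\quad \hth=\mathrm{proj}_{[-c,c]}(\eta),\quad m=\frac{c^2-\hth^2}{2\gamma}.
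\]
Under the original gain condition \eqref{eq:gain} we have $m\le1$, so the constraint is feasible everywhere, and every admitted trajectory is safe. The next result shows that the margin cannot be removed in general without giving up the gain bound.

\begin{corollary}\label{cor:margin}
Let $\alpha(r)=kr$, and let $\Theta$ contain more than one point.
\begin{enumerate}
\item[(a)] No regressor-driven filter with gain at most $\Gamma$ and $m\equiv0$ is safe from any level.
\item[(b)] The filter $\hth=\vartheta(e^{kt}q)$, $m\equiv0$, whose gain grows with time, is safe from level $\ell_\Gamma$. Its clearance is at most $\sigma(q)-q^\top\sth$, which is at most that of the robust filter.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\phi\equiv0$. Then $C\equiv0$, and \eqref{eq:main} gives $\ell e^{-kt}\ge\ell_\Gamma>0$ for all $t$, which is impossible.

For (b), let $Q=e^{kt}q$. Then $\frac{d}{dt}\Psi(Q)=-e^{kt}\phi^\top\hth$, so $W=e^{-kt}(\Psi(Q)-\ell_\Gamma)$. Lemma~\ref{lem:geom}(iii) gives
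\[
\sigma(q)-\ell_\Gamma e^{-kt}\le W\le\sigma(q).
\]
The left inequality implies \eqref{eq:iff}, and the right one bounds the clearance. The robust filter has $W=\lp{\sigma(-\phi)}$, which is at least $\sigma(q)$ because $\sigma$ is sublinear.
\end{proof}

Thus Theorem~\ref{thm:main}(a) is also attained up to a decaying term. Apart from that term, the most that regressor-driven adaptation can gain over the robust filter is
\[
\lp{\sigma(-\phi)}-\sigma(-\lp{\phi}).
\]
This benefit comes from cancellation in the regressor over times of order $1/k$. It is zero when the regressor keeps a fixed direction.

The gradient law \eqref{eq:ra} can lose to the robust filter even when cancellation is available. The following theorem gives the threshold, which does not depend on the gain or on the size of the regressor.

\begin{theorem}\label{thm:turn}
Let $\Theta=\{|\theta|\le c\}$, $\Gamma=\gamma I$ and $\alpha(r)=kr$. Let $\phi=-\rho\,y$, where $\rho(t)\ge0$ and $y(t)$ is a locally Lipschitz unit vector. For any initial estimate in $\Theta$, the clearances of the RaCBF filter \eqref{eq:ra} and the robust filter \eqref{eq:robust} satisfy
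\begin{equation}\label{eq:turn}
\int_0^T\!(C_{\rm Ra}-C_{\rm rob})\,dt\ge\frac{c^2}{\gamma k}\Big(2kT-\int_0^T\!|\dot y|\,dt-4\Big).
\end{equation}
Hence, if the long-run average of $|\dot y|$ is below $2k$, the RaCBF filter is on average more conservative at every gain. For $p\ge2$, this conclusion fails if $2k$ is replaced by any larger number.
\end{theorem}

The proof follows the distance from the estimate to the current worst-case parameter $cy$, as in the dynamic regret bound of Zinkevich \cite{zink}.

\begin{proof}
Here $\overline m=2c^2/\gamma$. The difference $\Delta=C_{\rm Ra}-C_{\rm rob}$ satisfies $\Delta(0)=0$ and
\[
\dot\Delta=-k\Delta+k\overline m-G,\qquad G=\rho\,(c-y^\top\hth)\ge0 .
\]
In particular $\Delta\le\overline m$. Let $P=|cy-\hth|^2/(2\gamma)$, so that $0\le P\le\overline m$. Using $y^\top\dot y=0$ and $\xi^\top(cy-\hth)\le0$, we find
\begin{align*}
\gamma\dot P&=(cy-\hth)^\top(c\dot y-\gamma\rho y+\gamma\xi)\\
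&\le-c\,\hth^\top\dot y-\gamma G\ \le\ c^2|\dot y|-\gamma G .
\end{align*}
Therefore $\int_0^TG\le\overline m+\frac{c^2}{\gamma}\int_0^T|\dot y|$. Substituting this into
\[
k\int_0^T\Delta=k\overline mT-\int_0^TG-\Delta(T)
\]
gives \eqref{eq:turn}.

For sharpness, let $\rho=1$, let $y$ rotate in a plane at a constant rate $\omega>2k$, and take $\gamma=c\omega$. Then $\hth=-(c/\omega)\dot y$ stays on the boundary of $\Theta$ and satisfies $\dot{\hth}=\gamma y$, so it solves \eqref{eq:ra} with $\xi=0$. Now $G=c$, and $\Delta\to2c/\omega-c/k<0$.
\end{proof}

\section{Adaptive Cruise Control}

We evaluate the filters on the vehicle model used in \cite{TA},
\[
M\dot v=u-\begin{bmatrix}1&v&v^2\end{bmatrix}\sth,\qquad \dot D=v_0-v .
\]
Here $v$ is the speed, $M$ the mass, and $D$ the gap to a lead vehicle moving at speed $v_0>0$. We take $h=D-1.8v$ itself as the barrier, rather than the flattened function used in \cite{TA}, and write $\beta=1.8/M$.

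\vspace{0.2cm}
\noindent{\bf Unknown Friction:}
Let $\Theta$ be the box $|\theta_i-\theta^0_i|\le c_i$, and let $\Gamma=\mathrm{diag}(\gamma_i)$. By Remark~\ref{rem:explicit},
\[
\Psi(q)=\sigma(q)+\sum_i\frac{(c_i-\gamma_i|q_i|)_+^2}{2\gamma_i}.
\]
Consider steady following, so that $v\to v_0$. Then $\phi\to\phi^0=\beta(1,v_0,v_0^2)$ and $q\to-\phi^0/k$. If the constraint is eventually active, $h$ converges, for the three filters respectively, to
\begin{align*}
h_{\rm rob}&=\frac1k\sum_i\phi^0_i\,(\sth_i-\theta^0_i+c_i),\\
h_{\rm Ra}&=h_{\rm rob}+\sum_i\frac{2c_i^2}{\gamma_i},\\
h_{\rm lead}&=h_{\rm rob}+\sum_i\frac{(c_i-\gamma_i\phi^0_i/k)_+^2}{2\gamma_i}.
\end{align*}
The second line holds because \eqref{eq:ra} drives the estimate to the lower corner of the box. The third holds because $B\to0$.

By Theorem~\ref{thm:main}(c), no safe regressor-driven filter with this barrier and rate $k$ can settle closer than $h_{\rm rob}$, and none of gain at most $\Gamma$ can settle closer than $h_{\rm lead}$. The leader filter reaches $h_{\rm rob}$ at the finite gains $\gamma_i\ge kc_i/\phi^0_i$. The RaCBF filter does not reach it at any gain.

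\vspace{0.2cm}
\noindent{\bf Unknown Periodic Force:}
Now suppose the friction is known, and a force $\sth_1\cos\omega t+\sth_2\sin\omega t$ with $\omega>0$ and $|\sth|\le c$ acts on the vehicle. Append time to the state and take $\Gamma=\gamma I$. The regressor $\phi=-\beta(\cos\omega t,\sin\omega t)$ is the same for all filters. If the constraint is eventually active, the long-run mean of $h$ equals that of the clearance.

The terms that are linear in $\sth$ have mean zero, so the robust filter has mean clearance $\beta c/k$. For the leader filter, $|q|\to\beta/\sqrt{k^2+\omega^2}$, and $\Psi(q)=c|q|$ when $\gamma|q|\ge c$. For every gain with $\gamma\beta\ge c\sqrt{k^2+\omega^2}$, its mean clearance is therefore
\[
\frac{\beta c}{\sqrt{k^2+\omega^2}} .
\]
By Theorem~\ref{thm:main}(a), this is optimal among safe regressor-driven filters of any gain.

For the RaCBF filter, averaging \eqref{eq:passive} shows that the mean clearance is at least $\overline m$. Combined with \eqref{eq:turn}, this gives the lower bound
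\[
\max\Big\{\frac{2c^2}{\gamma},\ \frac{\beta c}{k}+\frac{c^2}{\gamma}\Big(2-\frac\omega k\Big)\Big\}\ \ge\ \beta c\min\Big\{\frac1k,\frac2\omega\Big\}.
\]
The inequality is clear for $\omega\le2k$. For $\omega>2k$, use the first term when $\gamma\le c\omega/\beta$ and the second otherwise.

For $\omega\ge2k$, the leader filter thus needs less than half the clearance of the best-tuned RaCBF filter. As $\gamma\to\infty$, the RaCBF lower bound tends to the robust value $\beta c/k$, which exceeds the leader value by the factor $\sqrt{1+\omega^2/k^2}$.

\section{Conclusion}

For parameter-independent barriers, compact convex parameter sets and a linear class $\mathcal K$ function, we identified the least conservative regressor-driven filter of a given gain that is safe for every plant. The proof shows that the composite barrier and the gain condition of Taylor and Ames are necessary throughout this class. For balls with scalar gain and boxes with diagonal gain, the optimal filter adds to their law a leak, an output projection and a margin that depends on the estimate. The construction remains safe for nonlinear class $\mathcal K$ functions as in Definition~\ref{def:leader}, but we have not shown it to be optimal for them. That case is open, as are parameter-dependent barriers and constraints of higher relative degree.

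\end{document}
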